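\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \textit{#2}\par\smallskip}
\newcommand{\case}[2]{\medskip\noindent\textbf{Case #1:} #2\par\smallskip}

\begin{document}

\title{Tournament Auctions With Few Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Keywords}: Tournament Auctions, Overbidding, Revenue Ranking, Log-Concavity.\\
\textsc{JEL Classification}: C72, D44.

\begin{abstract}
In a tournament auction, $N$ ex-ante identical bidders with values in $[0,\bar v]$ place binding bids, and the highest bid meets a strong bidder in a second-price contest. Values are private and independent. Anderlini and Kim showed that, if the strong bidder's mean value exceeds $\bar v$, the symmetric monotone equilibrium raises more expected revenue than a second-price auction without reserve as $N\to\infty$.

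This note proves the ranking for every $N\ge2$ when the strong bidder's density is log-concave with mean at least $\bar v$.

For arbitrary positive continuous densities, the ranking holds for every $N\ge 4$ if the bottom $1-e^{-2}\approx 86.5\%$ of the strong bidder's distribution has mean at least $\bar v$. No larger fraction works, for any $N$. The fraction $79\%$ works for every $N\ge 2$.
\end{abstract}

\section{Introduction}

In the tournament auction of \citet{AKa}, $N$ weak bidders submit binding bids, and only the highest of these goes forward to a second-price contest with a strong bidder $N+1$. The weak bidders overbid, which helps the seller. Their second-highest bid never sets the price, which hurts her. Anderlini and Kim prove that the first effect wins as $N\to\infty$, provided that the strong bidder's mean value exceeds the highest possible weak value $\bar v$.

A seller faces a given number of bidders, often a small one. This note ranks the tournament against the standard second-price auction at each fixed $N$. Throughout, values are independent and private, densities are positive and continuous on bounded supports, and equilibria are symmetric and monotone. The shape of the weak bidders' distribution is never restricted.

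If the strong bidder's density is log-concave with mean at least $\bar v$, the tournament raises strictly more expected revenue for \emph{every} $N\ge2$.

Without a shape restriction the mean is not enough. For each $N$ the tournament can lose, however large the mean is. Consider instead the average of the strong bidder's values over the bottom fraction $q$ of his distribution. For each $N\ge4$, requiring this average to be at least $\bar v$ guarantees that the tournament wins \emph{if and only if} $q\le 1-e^{-2}$. For $N=2$ and $N=3$ I only show that the critical fraction lies between $0.79$ and $1-e^{-2}\approx0.865$.

The Appendix contains the proofs, and items numbered with an ``A'' appear there.

\section{Related Literature}

The model, the overbidding result and the first-order condition (\ref{foc}) below are due to \citet{AKa}. The limit ranking is their Proposition 7, which also assumes differentiable bidding functions. In a sequel, \citet{AKb} show that revenue approaches that of the optimal auction of \citet{Myerson} when the strong bidder's distribution converges to an atom above $\bar v$, with mass leaving low values sufficiently slowly.\footnote{I summarize the sequel from memory, and no argument here depends on it. It also analyzes the equilibrium of this game, so I claim no novelty for Proposition \ref{eq}, which is proved to keep the note self-contained.} Both revenue results concern limits, one in $N$ and the other in the distribution. Those below hold with $N$ and the distributions fixed.

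The benchmark auction is that of \citet{Vickrey}, and \citet{MR} is the classic revenue comparison with asymmetric bidders. A weak bidder's problem here resembles that in the auctions with endogenous quantity of \citet{Hansen}, with the probability of beating bidder $N+1$ playing the role of quantity. On log-concavity see \citet{BB}.

\section{Setup}

\subsection{General}\label{general}

One object is offered to $N+1$ risk-neutral bidders with independent private values, where $N\ge2$. Bidders $1,\dots,N$ draw their values from $F$ on $[0,\bar v]$. Bidder $N+1$ draws his value $w$ from $G$ on $[0,\bar w]$, where $\bar w\ge \bar v>0$. The densities $f$ and $g$ are continuous and strictly positive on these closed intervals. Write $V_1$ and $V_2$ for the highest and second-highest of the first $N$ values.

\subsection{The Two Auctions}

In the tournament everyone submits one sealed non-negative bid. The highest bid among the first $N$ is selected, with ties broken uniformly at random, and is compared with the bid of $N+1$. The higher of these two bids wins, and the lower is the price.

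As in \citet{AKa}, ``equilibrium'' means one in which $N+1$ follows his weakly dominant strategy of bidding $w$, and the others use a common non-decreasing bidding function $b(\cdot)$. Keeping their superscript for commitment with asymmetric bidders, expected revenue is
\[
R^{CA}(N)=E\big[\min\{b(V_1),w\}\big].
\]
The benchmark is the one-shot second-price auction among all $N+1$ bidders, with truthful bids and no reserve. Its expected revenue is
\[
R^{SP}(N)=E\big[\min\{V_1,w\}+(V_2-w)^+\big].
\]

\subsection{The Strength of Bidder $N+1$}

Let $p(b)=E(w\mid w\le b)$, with $p(0)=0$. A weak bidder with value $v$ who reaches the second stage with bid $b$ expects
\[
S(v,b)=\int_0^b(v-\xi)\,dG(\xi)=G(b)\,[v-p(b)].
\]
This is maximized at $b=v$, where it equals $\theta(v)\equiv\int_0^vG(\xi)\,d\xi=E[(v-w)^+]$.

For $q\in(0,1]$ define
\[
\mu_q=E\big(w\mid G(w)\le q\big)=p\big(G^{-1}(q)\big),\qquad \mu=\mu_1=E(w).
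\]
Since $\mu_q$ increases with $q$, the condition $\mu_q\ge\bar v$ is weaker the larger $q$ is.

\section{Results}

\subsection{Equilibrium}

\begin{proposition}[Existence, Uniqueness and Smoothness]\label{eq}
Suppose that $E(w)\ge\bar v$. There is exactly one equilibrium. Its bidding function is continuous on $[0,\bar v]$, with $b(0)=0$. On $(0,\bar v]$ it is continuously differentiable and satisfies $p(b(v))<v<b(v)<\bar w$ and
\begin{equation}\label{foc}
[b(v)-v]\,g(b(v))\,b'(v)=(N-1)\,\frac{f(v)}{F(v)}\,S(v,b(v)).
\end{equation}
Conversely, any function with these properties is the equilibrium bidding function.
\end{proposition}

Let $\Gamma(v)=\int_v^{b(v)}[1-G(\xi)]\,d\xi$. Subtracting the two revenue formulas gives
\begin{equation}\label{gap}
R^{CA}(N)-R^{SP}(N)=E[\Gamma(V_1)]-E[\theta(V_2)].
\end{equation}
The first term is the gain from overbidding. The second is the loss from discarding the runner-up among the weak bidders.

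\subsection{Revenue With a Log-Concave Strong Bidder}

\begin{proposition}[Revenue Ranking Under Log-Concavity]\label{lc}
Suppose that $G$ and $1-G$ are both log-concave on $(0,\bar w)$, and that $E(w)\ge\bar v$. Then, for every $F$ as in Subsection \ref{general},
\[
R^{CA}(N)>R^{SP}(N)\qquad\forall\,N\ge2 .
\]
\end{proposition}

If $g$ is log-concave, then so are $G$ and $1-G$ \citep{BB}. The proposition therefore covers uniform values, as well as truncated normal, exponential and logistic ones.

\begin{remark}[The Mean Condition Cannot Be Weakened]
The tournament price never exceeds $w$, whereas $R^{SP}(N)\to\bar v$. If $E(w)<\bar v$, the tournament therefore raises less than the second-price auction for all large $N$, whatever the weak bidders do.
\end{remark}

\subsection{Revenue With General Distributions}

The shape restriction can be dropped if bidder $N+1$ remains strong after the top of his distribution is removed.

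\begin{proposition}[Revenue Ranking Without Shape Restrictions]\label{free}
Let $F$ and $G$ be any distributions as in Subsection \ref{general}.
\begin{itemize}
\item[(i)] If $\mu_{0.79}\ge\bar v$, then $R^{CA}(N)>R^{SP}(N)$ for every $N\ge2$.
\item[(ii)] If $\mu_{1-e^{-2}}\ge\bar v$, then $R^{CA}(N)>R^{SP}(N)$ for every $N\ge4$.
\end{itemize}
\end{proposition}

\begin{remark}[A Test Based on the Median]
If the median of $w$ is at least $3\bar v$, then $\mu_{0.79}\ge3\bar v\,(0.29/0.79)>\bar v$. This fact alone tells the seller that the tournament is better for every $N\ge 2$.
\end{remark}

\begin{remark}[The Weak Bidders Also Gain]
A weak bidder with value $v>0$ earns $\int_0^vF(\xi)^{N-1}G(b(\xi))\,d\xi$ in the tournament. This exceeds his second-price payoff $\int_0^vF(\xi)^{N-1}G(\xi)\,d\xi$. Under Propositions \ref{lc} and \ref{free}, only bidder $N+1$ is made worse off.
\end{remark}

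\subsection{Sharpness}

\begin{proposition}[The Fraction $1-e^{-2}$ Cannot Be Raised]\label{sharp}
Fix $N\ge2$, $q\in(1-e^{-2},1]$ and $M\ge1$. There are distributions $F$ and $G$ as in Subsection \ref{general}, with infinitely differentiable densities, such that $\mu_q\ge M\bar v$ and
\[
R^{CA}(N)<R^{SP}(N).
\]
\end{proposition}

For each $N\ge4$, Propositions \ref{free} and \ref{sharp} show that $\mu_q\ge\bar v$ guarantees the ranking exactly when $q\le1-e^{-2}$. The exact critical fractions for $N=2$ and $N=3$ are left open.

Taking $q=1$ shows that, under $E(w)>\bar v$ alone, no number of bidders is large enough for all distributions. Some further hypothesis, such as those of Propositions \ref{lc} and \ref{free}, is thus needed to turn the limit ranking into one for a given $N$.

The examples behind Proposition \ref{sharp} also explain the constant. In them, a weak bidder rarely has a value far from zero. Let $\zeta=-\ln(1-G)$ and $\bar z=\zeta(\bar v)$. To leading order, the gain and the loss in (\ref{gap}) are the same multiple of $\int_0^{\bar v}\theta\,d\zeta$ and of $\int_0^{\bar v}\theta\,(\bar z-\zeta)\,d\zeta$ respectively. When $\theta$ is nearly constant as a function of $\zeta$, the comparison is between $\bar z$ and $\bar z^2/2$. The loss prevails once $\bar z>2$, that is, once $G(\bar v)>1-e^{-2}$.

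\newpage
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n=N-1$ and $\zeta(\xi)=-\ln[1-G(\xi)]$.

\proofof{Proposition \ref{eq}}
On $[v,\bar w]$ the function $S(v,\cdot)$ falls strictly from $\theta(v)$ to $v-\mu\le0$. For $\sigma\in[0,\theta(v)]$ let $X(v,\sigma)=G(b)$, where $b\in[v,\bar w]$ solves $S(v,b)=\sigma$. For other real $\sigma$, let $X(v,\sigma)$ be its value at the nearest point of $[0,\theta(v)]$. Then $X$ is continuous, bounded and non-increasing in $\sigma$. Consider
\begin{equation}\label{ivp}
U'(v)=F(v)^n\,X\big(v,\,U(v)/F(v)^n\big),\qquad U(0)=0,
\end{equation}
with the right-hand side set to $0$ at $v=0$. This right-hand side is continuous and bounded, so Peano's theorem gives a solution on $[0,\bar v]$. The solution is unique, since the squared difference of any two solutions is non-increasing.

\step{1}{There is at most one equilibrium.}
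Let $b$ be an equilibrium with interim payoff $U$. A type $v>0$ wins the first stage with positive probability and can secure zero, so $p(b(v))\le v$. In particular $p(b(v/2))<v$, so type $v$ earns a positive amount by bidding just above $b(v/2)$. Hence $S(v,b(v))>0$ and $p(b(v))<v$. It follows that $b(v)<\bar w$ and $b(0)=b(0+)=0$.

If $b$ were constant on an interval, a type inside it would gain by breaking the tie with a slightly higher bid. So $b$ is strictly increasing and $U(v)=F(v)^nS(v,b(v))$. Also $b(v)\ge v$, since raising a lower bid to $v$ increases $S$ and does not reduce the chance of winning the first stage.

Incentive compatibility gives $U(v')\ge U(v)+(v'-v)F(v)^nG(b(v))$ for all $v,v'$. Therefore $U(v)=\int_0^vF(\xi)^nG(b(\xi))\,d\xi$, and $U$ solves (\ref{ivp}). This determines $U$, and $U$ determines $b$.

\step{2}{A function with the stated properties exists.}
Let $U$ solve (\ref{ivp}). Since $X(v,\cdot)\ge G(v)$, we have $U>0$ on $(0,\bar v]$. Put $K=F^n\theta-U$, so that $K(0)=0$. At any $v>0$ with $K(v)\le0$ we have $X=G(v)$, and hence $K'(v)=\theta(v)\,(F^n)'(v)>0$. If such a $v$ existed, the minimum of $K$ on $[0,v]$ would be attained at a positive point with $K'>0$, which is impossible. Thus $0<U/F^n<\theta$ on $(0,\bar v]$.

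Define $b(v)\in(v,\bar w)$ by $S(v,b(v))=U(v)/F(v)^n$, and set $b(0)=0$. Then $p(b(v))<v$, so $b$ is continuous at $0$. By the implicit function theorem $b$ is continuously differentiable on $(0,\bar v]$. Differentiating $U=F^nS$ and using (\ref{ivp}) gives (\ref{foc}).

\step{3}{Any function with the stated properties is an equilibrium.}
By (\ref{foc}), $b$ is strictly increasing, and $U(v)\equiv F(v)^nS(v,b(v))$ has the increasing derivative $F(v)^nG(b(v))$. By bidding $b(v')$, type $v$ gets $U(v')+(v-v')U'(v')$, which is at most $U(v)$ by convexity. Bids above $b(\bar v)$ are no better than $b(\bar v)$, because $S(v,\cdot)$ is non-increasing there. \qed

\bigskip\noindent\textbf{Preliminaries for Propositions \ref{lc} and \ref{free}:}
In both propositions $E(w)\ge\bar v$, so Proposition \ref{eq} applies. Index types by $y=F(v)^n\in(0,1]$, and let a dot denote $y\,d/dy$. Along the equilibrium write
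\[
x=G(b(v)),\qquad z=-\ln(1-x),\qquad\delta=b(v)-v,\qquad L=\int_v^{b(v)}[x-G(\xi)]\,d\xi ,
\]
and regard $S=S(v,b(v))$, $\theta$ and $\Gamma$ as functions of $y$. Equation (\ref{foc}) and the definitions give
\[
\delta\dot x=\delta(1-x)\dot z=S,\qquad\theta=S+L,\qquad\Gamma=\delta(1-x)+L .
\]
Let $m=\theta/\Gamma$ and $h=L/\Gamma$. Since $0\le L\le\delta x$,
\begin{equation}\label{m}
m=h+(1-h)\dot z,\qquad 0\le h\le x .
\end{equation}
The expected loss in (\ref{gap}), conditional on $V_1=v$, is
\[
A\equiv E[\theta(V_2)\mid V_1=v]=\frac1y\int_0^y\theta\,dy' .
\]
Thus $0<A\le\theta$, and the dot derivative of $yA$ is $y\theta$. For $k>1$ define
\[
D_k(Y)=\int_0^Y(\Gamma-A)\,y^{k-1}\,dy .
\]

\begin{lemma}\label{red}
If $k\ge N/(N-1)$ and $D_k(Y)>0$ for all $Y\in(0,1]$, then $R^{CA}(N)>R^{SP}(N)$.
\end{lemma}

\begin{proof}
Let $\kappa=N/n$. The distribution function of $V_1$ is $y^\kappa$, so (\ref{gap}) equals $\kappa D_\kappa(1)$. Since $D_k(y)=O(y^k)$, integration by parts gives
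\[
D_\kappa(1)=D_k(1)+(k-\kappa)\int_0^1D_k(y)\,y^{\kappa-k-1}\,dy>0.\qedhere
\]
\end{proof}

The choice $k=2$ covers every $N\ge2$, and $k=4/3$ covers every $N\ge4$. Both proofs below are verification arguments of the kind used in optimal control.

\proofof{Proposition \ref{lc}}
Let $\nu=A/\Gamma$, so that $0<\nu\le m$. The first three steps bound $h$ and $\nu$. The last two use these bounds to show that $D_2>0$.

\step{1}{$h\le 2z/5$.}
Given $w\le b$, the variable $G(w)/G(b)$ is uniform on $[0,1]$. Jensen's inequality, applied to $\ln G$ and to $\ln(1-G)$, therefore gives the classical bounds \citep[cf.][]{Gr}
\begin{equation}\label{jensen}
G(p(b))\ge G(b)/e,\qquad 1/e\le G(\mu)\le1-1/e .
\end{equation}
Since $v>p(b(v))$, we have $G(v)\ge x/e$. Log-concavity then gives $G(v+s\delta)\ge xe^{s-1}$ for $s\in[0,1]$, so $L\le\delta x/e$. Hence
\[
h\le\frac{x/e}{1-x+x/e}=\frac{e^z-1}{e^z+e-1}.
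\]
The last expression vanishes at $z=0$. Its derivative is $e^{z+1}/(e^z+e-1)^2\le e/[4(e-1)]<2/5$.

\step{2}{On the region $0<p(b)\le v\le b<\bar w$, with $v$ not restricted to $[0,\bar v]$, define
\[
\Lambda(v,b)=\sqrt{\frac{G(v)}{e\,G(b)}},\qquad\bar A(v,b)=\theta(v)-\Lambda(v,b)\,S(v,b).
\]
Then $\bar A$ is non-decreasing in $v$, and $A\le\bar A(v,b(v))$ in equilibrium.}
Put $u=\ln[eG(v)/G(b)]$, so that $G(v)=G(b)\Lambda e^{u/2}$. Concavity of $\ln G$ and (\ref{jensen}) give
\[
[v-p(b)]\,\frac{g(v)}{G(v)}\le\ln G(v)-\ln G(p(b))\le u .
\]
Using $S=G(b)[v-p(b)]$, we obtain
\[
\frac{\partial\bar A}{\partial v}=G(v)-\Lambda G(b)-\frac{\Lambda S\,g(v)}{2G(v)}\ge\Lambda G(b)\left(e^{u/2}-1-\frac u2\right)\ge0 .
\]
Since $\Lambda$ decreases in $b$, we also have $\partial\bar A/\partial b\ge\Lambda\,(b-v)g(b)$. Along the equilibrium, the dot derivative of $\bar A$ is therefore at least $\Lambda\delta\dot x=\Lambda S$. So the dot derivative of $y\bar A$ is at least $y(\bar A+\Lambda S)=y\theta$, which is that of $yA$. Both $y\bar A$ and $yA$ vanish as $y\to0$, and the claim follows.

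\step{3}{If $z\ge2$ then $\nu\le1$. If $z=2-\epsilon$ with $0\le\epsilon\le1/2$, then
\begin{equation}\label{nu}
\nu\le1+\frac{0.4\,\epsilon}{e^{1-\epsilon}-1}.
\end{equation}}
Let $z\ge3/2$ and $b=b(v)$. By (\ref{jensen}), $\Delta\equiv z-\zeta(\mu)\ge z-1>0$, so $b>\mu\ge v$. Put
\[
\Gamma_0=\int_\mu^b[1-G(\xi)]\,d\xi\le\Gamma,\qquad r=\int_b^{\bar w}[1-G(\xi)]\,d\xi .
\]
Because $\mu$ is the mean of $w$, we have $\theta(\mu)=\Gamma_0+r$ and $S(\mu,b)=(b-\mu)e^{-z}+r$. The convex function $\zeta$ lies below its chord on $[\mu,b]$, and above the extension of that chord to the right of $b$. Hence
\[
r\le\frac{(b-\mu)e^{-z}}{\Delta},\qquad\Gamma_0\ge\frac{(b-\mu)e^{-z}}{\Delta}\,(e^\Delta-1).
\]
Thus $S(\mu,b)\ge(1+\Delta)r$ and $\Gamma_0\ge(e^\Delta-1)r$. By Step 2, $A\le\bar A(\mu,b)$, and so
\begin{equation}\label{nu2}
\nu\le\frac{\bar A(\mu,b)}{\Gamma_0}\le1+\frac{(1-C)^+}{e^{z-1}-1},\qquad C\equiv\Lambda(\mu,b)\,(1+\Delta).
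\end{equation}

With $\gamma=G(\mu)$ we have $C=\sqrt{\gamma/(ex)}\,[1+z+\ln(1-\gamma)]$. As a function of $\gamma\in[1/e,1-1/e]$ this is a product of two positive concave functions, one increasing and one decreasing, so it is concave. Evaluating at the two endpoints,
\[
C\ge\min\left\{\frac{z+\ln(e-1)}{e\sqrt x},\ \frac{z\sqrt{e-1}}{e\sqrt x}\right\},\qquad x=1-e^{-z}.
\]
Both terms increase in $z\ge3/2$, because $2(e^z-1)>z+1$ there. The function $x^{-1/2}$ is convex in $z$, and its tangent at $z=2$ gives $x^{-1/2}\ge1.075+0.084\epsilon$. For $\epsilon\in[0,1/2]$ the two terms are therefore at least
\[
1.075\,(2.541-\epsilon)/e\qquad\text{and}\qquad0.482\,(2-\epsilon)(1.075+0.084\epsilon).
\]
Each of these is concave in $\epsilon$ and exceeds $1-0.4\epsilon$ at $\epsilon=0$ and at $\epsilon=1/2$. So $C\ge1-0.4\epsilon$ for $z\in[3/2,2]$, and $C\ge1$ for $z\ge2$. The claim now follows from (\ref{nu2}).

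\step{4}{A lower bound for $D_2$.}
Define continuous functions $\phi(z)\ge0$ and $B(z)$, linked by $\phi=1/B-1/2$, as follows. For $z\ge2$ let $\phi=0$. For $z=2-\epsilon\in[3/2,2]$ let
\[
\phi=\frac{\epsilon^2}{8}+\frac{3\epsilon^3}{10},
\]
so that $B(3/2)=160/91$. On $[0,3/2]$ determine $B$ from this value and
\[
B'(z)=\max\left\{1,\ \frac{25}{16}\Big(1-\frac{2z}5\Big)\right\}.
\]
Then $B(0)=160/91-3/2-81/320>0$. Moreover $B$ is concave on $[0,3/2]$, $B>z+1/4$ on $[0.9,3/2]$, and $7/4<B\le2$ on $[3/2,2]$. It follows that
\begin{equation}\label{Bb}
B\ge\frac{5z}4\ \text{ on }[0,1],\qquad B\,\Big(1-\frac z5\Big)\ge1\ \text{ on }[1,2].
\end{equation}
On $(3/2,2)$,
\begin{equation}\label{chi}
\chi\equiv-\phi'-2\phi=\epsilon\,(0.25+0.65\epsilon-0.6\epsilon^2)\ge\epsilon\,(0.25+0.35\epsilon)\ge0 .
\end{equation}
The inequality $\chi\ge0$ is the same as $B'\ge B(2-B)$. The latter also holds on $[0,3/2)$, where $B'\ge1$.

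Let $\Omega=(yA)^2\phi(z)/\theta$. Then $0\le\Omega\le y^2\theta\,\phi(0)$, so $\Omega\to0$ as $y\to0$. Except where $z=3/2$, which happens for at most one $y$,
\[
\dot D_2-\dot\Omega=y^2\Gamma\left[1-\nu(1+2\phi)-\nu^2\phi'\,\frac{\dot z}m\right]+\frac{y^2A^2\phi\,\dot\theta}{\theta^2}.
\]
The last term is non-negative, and is strictly positive for small $y$. Suppose that
\begin{equation}\label{key}
1-\nu(1+2\phi)-\nu^2\phi'\,\dot z/m\ \ge\ 0 .
\end{equation}
Then $D_2>\Omega\ge0$ on $(0,1]$, and Lemma \ref{red} completes the proof.

\step{5}{Inequality (\ref{key}) holds.}
For $z\ge2$ it says that $\nu\le1$, which was shown in Step 3. For $z<2$ it can be rewritten as
\begin{equation}\label{key2}
B'\dot z\ \ge\ m\left[1-(B/\nu-1)^2\right].
\end{equation}

\case{1}{$\dot z\ge1$.}
By (\ref{m}), $m\le\dot z$. If $z<3/2$, then $B'\ge1$ gives (\ref{key2}). If $z=2-\epsilon\in(3/2,2)$, the left-hand side of (\ref{key}) is at least
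\[
1-\nu(1+2\phi)+\nu^2(2\phi+\chi)=\nu^2\chi+(1-\nu)(1-2\phi\nu).
\]
This is non-negative when $\nu\le1$, since $2\phi<1$. When $\nu>1$ it is enough to show that $\chi\ge(\nu-1)/\nu^2$. The tangent at $\epsilon=1/4$ gives $e^{1-\epsilon}\ge2.11\,(1.25-\epsilon)$. Together with (\ref{nu}), this yields
\[
\frac{\nu-1}{\nu^2}\le\frac{\nu-1}{1+2(\nu-1)}\le\frac{0.4\,\epsilon}{e^{1-\epsilon}-1+0.8\epsilon}\le\frac{0.4\,\epsilon}{1.63-1.31\epsilon}.
\]
The concave function $(1.63-1.31\epsilon)(0.25+0.35\epsilon)$ exceeds $0.4$ at $\epsilon=0$ and at $\epsilon=1/2$. So (\ref{chi}) gives the required bound.

\case{2}{$\dot z<1$.}
Let $\bar h=2z/5<1$. By (\ref{m}) and Step 1,
\[
\nu\le m\le\bar h+(1-\bar h)\dot z<1 .
\]
The right-hand side of (\ref{key2}) is always at most $m$. If $m\le B$, then $B/\nu\ge B/m\ge1$, and so it is also at most $2B-B^2/m$.

Suppose first that $z\le1$. By the definition of $B'$ and (\ref{Bb}),
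\[
B'\dot z\ge\frac{25}{16}(1-\bar h)\dot z\ge\frac{25}{16}(m-\bar h)\ge\frac{25}{16}\,m-\frac B2 .
\]
If $m\ge B$, this is at least $m$. If $m\le B$, it is at least $2B-B^2/m$, because $25m/16+B^2/m\ge5B/2$.

Suppose next that $1<z<2$, so that $m<1<B$. The second bound in (\ref{Bb}) says that $2-B\le B(1-\bar h)$. Therefore
\[
B'\dot z\ge B(2-B)\left[1-\frac{1-m}{1-\bar h}\right]\ge B(2-B)-B^2(1-m)\ge2B-\frac{B^2}m ,
\]
where the last inequality uses $2-m\le1/m$. Thus (\ref{key2}) holds in every case. \qed

\proofof{Proposition \ref{free}}
If $\mu_q\ge\bar v$, then $p(b(v))<v\le p(G^{-1}(q))$, and so $x<q$ for all types. Hence $z<-\ln0.21<1.5607$ in part (i), and $z<2$ in part (ii).

We have $\Gamma=\theta/m$, $\theta(y)=\int_0^yd\theta(y_0)$ and $A(y)=\int_0^y(1-y_0/y)\,d\theta(y_0)$. Changing the order of integration,
\[
D_k(Y)=\int_0^Y\left\{\int_{y_0}^Y\left[\frac1m-\Big(1-\frac{y_0}y\Big)\right]y^{k-1}dy\right\}d\theta(y_0).
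\]
The function $\theta$ is strictly increasing. By Lemma \ref{red} it is therefore enough to prove that
\begin{equation}\label{layer}
\int_{y_0}^Y\frac{y^{k-1}}m\,dy>\int_{y_0}^Y\Big(1-\frac{y_0}y\Big)y^{k-1}dy\qquad\text{whenever }0<y_0<Y\le1,
\end{equation}
with $k=2$ in part (i) and $k=4/3$ in part (ii). Fix such $y_0$ and $Y$.

\step{1}{A lower bound for the left-hand side of (\ref{layer}).}
For $y\in[y_0,Y]$ let
\[
t=\frac2k\big(y^{k/2}-y_0^{k/2}\big),\qquad\alpha=t\,y^{-k/2}.
\]
Let $j(y)\ge1$ be a smooth non-decreasing function, to be chosen later. Put $x_1=1-1/j^2$, $Q(j)=j^2-1-2\ln j$ and, in this proof,
\[
B=\int_0^x\max\Big\{j^2,\frac1{1-\xi}\Big\}\,d\xi=
\begin{cases}j^2x&\text{if }x\le x_1,\\ z+Q(j)&\text{if }x\ge x_1.\end{cases}
\]
Then $0<j^2x\le B\le z+Q(j)$, and
\[
\dot B=\max\Big\{j^2,\frac1{1-x}\Big\}\,\dot x+2j\dot\jmath\,\min\{x,x_1\}.
\]
Suppose that at each $y\in(y_0,Y]$ there is a number $J$ with $J^2\le\max\{j^2,1/(1-x)\}$ and
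\begin{equation}\label{cond}
J^2x-2(J-1)B/\alpha\ \le\ 2j\dot\jmath\,\min\{x,x_1\}.
\end{equation}
The claim is that
\begin{equation}\label{lower}
\int_{y_0}^Y\frac{y^{k-1}}m\,dy\ \ge\ \frac{t^2}{z+Q(j)}\bigg|_{y=Y}.
\end{equation}

To see this, let $\beta=B/\alpha$. Since $\dot t=y^{k/2}$, the dot derivative of $t^2/B$ is $y^k(2\beta-\dot B)/\beta^2$. Since $t(y_0)=0$, inequality (\ref{lower}) follows by integration once we show that $\dot B\ge2\beta-\beta^2/m$.

If $\dot z\ge1$, then (\ref{m}) gives $\dot B\ge\dot z\ge m\ge2\beta-\beta^2/m$. If $\dot z<1$, then (\ref{m}) gives $m\le x+(1-x)\dot z=x+\dot x$. Using $\beta^2/m\ge2J\beta-J^2m$ and (\ref{cond}),
\[
2\beta-\beta^2/m\le J^2\dot x+J^2x-2(J-1)\beta\le\dot B .
\]

\step{2}{Proof of part (i).}
Take $k=2$ and $J=j=3/2$. Since $\alpha=1-y_0/y\le1$ and $B\ge j^2x$, condition (\ref{cond}) holds. Also $Q(3/2)<0.4391$, so $z+Q(j)<2$. By (\ref{lower}), the left-hand side of (\ref{layer}) exceeds $(Y-y_0)^2/2$, which is its right-hand side.

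\step{3}{Condition (\ref{cond}) in part (ii).}
Take $k=4/3$, and let
\[
\rho=(y_0/y)^{1/3}\in(0,1],\qquad j=\frac74-\frac32\rho^2+\frac34\rho^3 .
\]
Then $1\le j\le7/4$, and direct calculation gives
\[
\alpha=\tfrac32(1-\rho^2),\qquad\dot\jmath=\rho^2-\tfrac34\rho^3\ge0,\qquad j-1=\tfrac34(1-\rho)(1+\rho-\rho^2),
\]
\[
\frac{2(j-1)}\alpha=1-\frac{\rho^2}{1+\rho}.
\]

\case{1}{$x\le x_1$.}
Take $J=j$. Since $B=j^2x$, condition (\ref{cond}) reads $j\rho^2/(1+\rho)\le2\dot\jmath$, or $j\le(1+\rho)(2-3\rho/2)$. This simplifies to $3\rho^3\le1+2\rho$, which is true.

\case{2}{$x>x_1$.}
Take $J=(1-x)^{-1/2}=e^{z/2}\in(j,e)$. The left-hand side of (\ref{cond}) is then
\[
\Psi(J)=J^2-1-2(J-1)\,[2\ln J+Q(j)]/\alpha .
\]
The computation in Case 1, at $x=x_1$, shows that $\Psi(j)\le2j\dot\jmath\,x_1$. So it suffices to show that $\Psi$ is non-increasing on $[j,e]$ for fixed $\rho$. We have $\Psi'=-2H/\alpha$, where
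\[
H(J)=2\ln J+Q(j)+2-2/J-\alpha J .
\]
Since $H$ is concave, we need only check that $H(j)\ge0$ and $H(e)\ge0$.

The inequality $H(j)\ge0$ is equivalent to $(j-1)/\alpha\ge j^2/(j^2+j+2)$. It holds because
\[
\frac{j-1}\alpha=\frac12-\frac{\rho^2}{2(1+\rho)}\ \ge\ \frac12-\frac{\rho^2(2-\rho)}4=\frac{4j-1}{12}\ \ge\ \frac{j^2}{j^2+j+2}.
\]
Here the first inequality follows from $(1+\rho)(2-\rho)\ge2$, and the second from $(j-1)(4j^2-5j+2)\ge0$.

For the other endpoint, $Q$ is convex with $Q(7/4)=0.94326\ldots$ and $Q'(7/4)=33/14$. Since $7/4-j\le3\rho^2/2$, we get $Q(j)\ge0.94-3.54\rho^2$. Therefore
\[
H(e)=4-2/e+Q(j)-\alpha e\ \ge\ 4.2-3.54\rho^2-4.08\,(1-\rho^2)>0 .
\]

\step{4}{Proof of part (ii).}
Evaluate $\rho$, $j$ and $t$ at $y=Y$. The right-hand side of (\ref{layer}) equals $\frac34Y^{4/3}(1-\rho)^2(1+2\rho+3\rho^2)$, while $t^2=\frac94Y^{4/3}(1-\rho^2)^2$. Given (\ref{lower}) and $z<2$, it remains to prove that
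\begin{equation}\label{final}
Q(j)\le\frac{3(1+\rho)^2}{1+2\rho+3\rho^2}-2=\frac{(1-\rho)(1+3\rho)}{1+2\rho+3\rho^2}.
\end{equation}
The function $Q(j)/(j-1)=j+1-2\int_0^1[1+s(j-1)]^{-1}ds$ is concave. Its tangent at $7/4$ gives
\[
\frac34\,\frac{Q(j)}{j-1}\le Q(\tfrac74)-\left[\tfrac{33}{14}-\tfrac43Q(\tfrac74)\right]\left(\tfrac74-j\right)\le0.944-0.824\,(2\rho^2-\rho^3).
\]
By the factorization of $j-1$ in Step 3, inequality (\ref{final}) follows if
\[
1+3\rho-(1+\rho-\rho^2)(1+2\rho+3\rho^2)(0.944-1.648\rho^2+0.824\rho^3)\ge0 .
\]
Multiplied by $125$, this polynomial is
\[
7+21\rho-266\rho^2+397\rho^3+\rho^4\,(869-206\rho-721\rho^2+309\rho^3).
\]
The term in parentheses decreases on $[0,1]$, and so is at least $251$. By the inequality of arithmetic and geometric means,
\[
(7+251\rho^4)+(21\rho+397\rho^3)\ge2\big(\sqrt{1757}+\sqrt{8337}\big)\rho^2\ge2\,(41.9+91.3)\,\rho^2\ge266\rho^2 .
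\]
This proves (\ref{final}), and hence (\ref{layer}). \qed

\proofof{Proposition \ref{sharp}}
Let $\bar v=1$. We choose $G$ and the bidding function first, and then recover $F$ from (\ref{foc}).

\step{1}{The choice of $G$.}
Pick $\bar z>2$ with $1-e^{-\bar z}<q$. On $[0,1]$ let $G=1-e^{-\zeta}$, where $\zeta$ is smooth, $\zeta'>0$, $\zeta(0)=0$ and $\zeta(1)=\bar z$. Writing $u=\bar z-\zeta$, we can choose $\zeta$ so that
\[
I\equiv\int_0^1G(v)\left[u(v)-\frac{u(v)^2}2\right]dv<0 .
\]
Indeed, take a sequence of such functions $\zeta$ converging pointwise on $(0,1)$ to a constant in $(0,\bar z-2)$. By dominated convergence, $I$ has a negative limit along this sequence.

Fix such a $\zeta$. Extend $G$ to a distribution with a smooth positive density on some $[0,\bar w]$, so that $G(W)\le[G(1)+q]/2$ for a large $W$. Then $\mu_q\ge W[q-G(1)]/(2q)$, which is at least $M$ when $W$ is large enough. From now on $G$ is fixed.

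\step{2}{An example with an atom at zero.}
For a function $b$, write
\[
\lambda_b(v)=\frac{[b(v)-v]\,g(b(v))\,b'(v)}{S(v,b(v))},\qquad F_b(v)=\exp\left(-\frac1n\int_v^1\lambda_b(\xi)\,d\xi\right),
\]
so that $b$ and $F_b$ satisfy (\ref{foc}). Let $\psi=\theta/(1-G)$ on $[0,1]$. This function is smooth, increasing, and $O(v^2)$ at zero. For small $\epsilon>0$ let $b_0(v)=v+\epsilon\psi(v)<\bar w$.

Uniformly on $(0,1]$ we have $S(v,b_0(v))=\theta(v)[1+O(\epsilon^2)]$, and hence $\lambda_{b_0}=\epsilon\zeta'[1+O(\epsilon)]$. Thus $F_0\equiv F_{b_0}$ is a distribution function with an atom at $0$. Again uniformly on $(0,1]$,
\[
F_0'=\frac\epsilon n\,\zeta'\,[1+O(\epsilon)],\qquad1-F_0=\frac\epsilon n\,u\,[1+O(\epsilon)],\qquad\Gamma=\epsilon\theta\,[1+O(\epsilon)].
\]
On $(0,1]$ the densities of $V_1$ and $V_2$ are $NF_0^nF_0'$ and $NnF_0^{n-1}(1-F_0)F_0'$. Also $\Gamma(0)=\theta(0)=0$. The right-hand side of (\ref{gap}), computed with $b_0$ and $F_0$, is therefore
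\[
\epsilon^2\,\frac Nn\int_0^1\theta\,(1-u)\,\zeta'\,dv+O(\epsilon^3)=\epsilon^2\,\frac Nn\,I+O(\epsilon^3),
\]
where the equality is an integration by parts. Fix $\epsilon$ small enough that this is negative.

\step{3}{Removing the atom.}
Let $c=(N-1)/(N+1)$. Choose a smooth function $\omega$ on $[0,\infty)$ such that $\omega(s)=cs$ near $0$, $0\le\omega(s)\le cs$, $\omega'>-1$, and $\omega(s)=0$ for $s\ge1$. For small $\eta>0$ let
\[
b(v)=b_0(v)+\eta\,\omega(v/\eta).
\]
Then $b'>0$, $b(v)>v$ for $v>0$, and $b=b_0$ on $[\eta,1]$. On $(0,\eta]$ we have $b(v)/v\le1+c+O(\eta)$. Since $1+c<2$, and $p(b)/b\to1/2$ as $b\to0$, it follows that $p(b(v))<v$ on all of $(0,1]$ when $\eta$ is small. So $\lambda_b$ is smooth and positive there.

The numerator and denominator of $\lambda_b$ are smooth on $[0,1]$. Near zero they equal
\[
c(1+c)\,g(0)\,v+O(v^2)\qquad\text{and}\qquad\tfrac12(1-c^2)\,g(0)\,v^2+O(v^3).
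\]
Because $2c/(1-c)=n$, the function $\lambda_b(v)-n/v$ extends smoothly to $0$. Hence $F\equiv F_b$ equals $v$ times a smooth positive function, and it has a smooth positive density on $[0,1]$. By Proposition \ref{eq}, $b$ is the equilibrium for $F$ and $G$.

Finally, $(b,F)=(b_0,F_0)$ on $[\eta,1]$, while for either pair $\Gamma$ and $\theta$ are $O(\eta)$ on $[0,\eta]$. So (\ref{gap}) differs by $O(\eta)$ from the negative number found in Step 2. It is therefore negative for small $\eta$. \qed

\end{document}
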